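# The Optimal Order of Parallel Variable Metric Minimization for Strongly Convex Functions With Lipschitz Hessian, Outside Two Residue Classes of the Dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A variable metric algorithm is given for a computer that evaluates a function and its gradient at $p$ points in one cycle. The function is assumed to be strongly convex with a bounded, Lipschitz continuous Hessian, and arithmetic is exact. The algorithm converges from any initial point in any real Hilbert space, with no hypothesis on its metrics.

In dimension $d$, let $m=\lfloor d/p\rfloor$. Put $\omega_0=2$ and $\omega_1=\sqrt3$, and for $m\ge2$ let $\omega_m>1$ be the root of $\omega^{m+1}(\omega-1)=2\omega-1$. The algorithm has order of convergence at least $\omega_m$ per cycle, provided that $d\le2p-2$ or that $d$ is congruent to neither $-1$ nor $-2$ modulo $p$. It is also proved that no method, deterministic or randomized, has an order greater than $\omega_m$ on all such functions. The optimal order is thus found exactly in these dimensions. For $m\ge1$ it exceeds the secant order, which is the root of $\tau^m(\tau-1)=1$. In the remaining dimensions the optimal order is enclosed between these two roots but is not determined.

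## INTRODUCTION

When gradients are expensive and $p$ of them can be computed at once, the time needed to minimize a function is governed by the number of cycles of simultaneous evaluations. Straeter (ref. 1) designed the parallel variable metric algorithm for this situation. He proved that it converges on strongly positive quadratic functionals in Hilbert space, and on certain convex functions in finite dimension, when its metrics remain uniformly positive and bounded. For a quadratic with $p$ equal to the dimension, a single pass locates the minimum if no correction breaks down. His theorems give no rate for nonquadratic functions.

Van Laarhoven (ref. 2) continued this work. Byrd, Schnabel, and Shultz (refs. 3 and 4) measured part of the Hessian at each iteration, along coordinate or conjugate directions, and obtained superlinear and multistep quadratic rates. Among later block methods (refs. 5 and 6), the symmetric rank-$k$ method has a local error bound of the form $\exp(-ci^2)$ after $i$ iterations when $k$ is less than the dimension.

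The highest orders in this line of work come from the secant argument. If the Hessian information is $m$ steps old, each step multiplies the error by a constant times the error of $m$ steps before. This gives the order $\tau_m$ defined by

$$\tau_m^{\,m}(\tau_m-1)=1,\qquad \tau_m>1 \tag{1}$$

(See Ortega and Rheinboldt (ref. 7) and Polak (ref. 8).) Kumada, Marumo, and Takeda (ref. 9) recently obtained the order $\tau_{d-1}$ from any initial point, for a method supplied with exact extreme eigenpairs. With $p$ gradients per cycle, the $d+1$ gradients that determine a secant model extend over at least $m+1$ cycles, where $m=\lfloor d/p\rfloor$. The secant argument therefore yields $\tau_m$ even when no evaluation is wasted.

The aim here is to pass this order and to find how far it can be passed. Put $\omega_0=2$ and $\omega_1=\sqrt3$, and define

$$\omega_m^{\,m+1}(\omega_m-1)=2\omega_m-1,\qquad \omega_m>1\qquad(m\ge2) \tag{2}$$

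Call the pair $(d,p)$ *regular* if $d\le 2p-2$ or $d-mp\le p-3$, and *exceptional* otherwise. The following results are proved for strongly convex functions with bounded, Lipschitz continuous Hessian:

1. A new parallel variable metric algorithm converges from every initial point in every real Hilbert space. It needs no constants of the problem and no hypothesis on its metrics.
2. In dimension $d$ its order is at least $\omega_m$ for regular pairs and at least $\tau_m$ for exceptional pairs.
3. For all $d$ and $p$, no method has an order greater than $\omega_m$ on the whole class, even with randomization and unlimited memory.
4. Hence $\omega_m$ is the optimal order for every regular pair. In particular, the optimal order is $\sqrt3$ whenever $1+d/2\le p\le d$.

Several devices are borrowed. Conjugate measurement directions and the added use of the step are found in references 3 and 4. Symmetrization in favor of the more recent secant equations follows Schnabel (ref. 10), and a gradient safeguard for a secant method is used in reference 8. Limiting all methods by perturbations that they cannot detect is classical (refs. 11 and 12). The contributions claimed here are the attainment of the orders $\omega_m$ for $m\ge1$ and the matching bound.

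## SYMBOLS

| Symbol | Meaning |
|---|---|
| $A$ | Hessian of $J$ at $\tilde x$ |
| $a_n,\ t_n$ | offset direction and secant direction |
| $B_n$ | self-adjoint approximation of $A$ |
| $d,\ D$ | dimension before and after dummy variables are added |
| $F_n,\ P_n$ | subspaces used in step 1 |
| $g$ | gradient of $J$ |
| $H$ | real Hilbert space with inner product $(\cdot,\cdot)$ |
| $J$ | functional to be minimized |
| $k$ | number of stored secant directions |
| $m$ | integer part of $d/p$ |
| $p$ | number of evaluations in a cycle |
| $S_n,\ G_n$ | lists of $D$ directions |
| $U_n$ | set of $p-1$ probe directions |
| $\tilde x$ | location of the minimum |
| $x_n,\ z_n$ | Newton-like point and base point |
| $y(s),\ \theta(s)$ | approximation of $As$ and its tolerance |
| $\beta,\ \omega$ | exponents used in a run |
| $\epsilon$ | parameter of a run |
| $\rho_n,\ \delta_n$ | probe length and offset length |
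| $\langle u,v\rangle$ | the inner product $(u,Av)$ |

## CONJUGATE PARALLEL VARIABLE METRIC (CPVM) ALGORITHM

A twice differentiable functional $J:H\to\mathbb R$ is called *admissible* if there are positive constants $\mu,L,M$ such that, for all $x$ and $x'$,

$$\mu I\le J''(x)\le LI,\qquad \|J''(x)-J''(x')\|\le M\|x-x'\|$$

The quadratic functionals of reference 1 are admissible. An admissible $J$ has a unique minimizer $\tilde x$, and

$$\mu\|x-\tilde x\|\le\|g(x)\|,\qquad \|g(x)-A(x-\tilde x)\|\le\tfrac M2\|x-\tilde x\|^2 \tag{3}$$

A *cycle* is the evaluation of $J$ and $g$ at no more than $p$ points chosen together. Every evaluation is counted, including those in line searches. A *method* is a Borel rule which, from the results of the preceding cycles and a random seed independent of $J$, names an estimate of $\tilde x$ and the points of the next cycle. The estimates have *order at least* $\omega$ if, for some $c>0$, the error after $i$ cycles is at most $\exp(-c\,\omega^i)$ for all large $i$.

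The algorithm is made up of *runs*. A run works in a space of finite dimension $d$, starts at a point $\bar x$, and has a parameter $0<\epsilon\le\frac12$. Set

$$(\omega,k)=\begin{cases}(\omega_m,\ \max(m-2,0))&\text{for a regular pair}\\ (\tau_m,\ m)&\text{for an exceptional pair}\end{cases}$$

and $D=(m+1)(p-1)+k$. Then $d\le D\le(m+1)p-1$. Adjoin $D-d$ dummy variables, initially zero, and add half the sum of their squares to $J$. This preserves admissibility and costs no evaluations. Within a run, $J$ and $g$ refer to the enlarged problem. For all integers $n$, put

$$\beta=\omega-\omega^{-m},\qquad \rho_n=\epsilon^{\,2+\omega^{n+m}},\qquad \delta_n=\epsilon^{\,2+\beta\omega^{n+m}} \tag{4}$$

After its $n$th cycle the run holds the list of $D$ directions

$$S_n=(U_n,\dots,U_{n-m},\ t_{n-1},\dots,t_{n-k})$$

where each $U_j$ consists of $p-1$ vectors. Let $F_n$ be the span of the members of $S_n$ outside $U_{n-m}$. Each direction $s$ carries a vector $y(s)$ and a *tolerance* $\theta(s)$, where

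$$\theta(u)=\rho_j\quad(u\in U_j),\qquad \theta(t_j)=\rho_j^2/\delta_j$$

When $k=0$ there are no vectors $t_j$, and the offsets $a_j$ below are taken to be zero. Free choices are settled by any fixed Borel rule.

**Start.** For an orthonormal basis $\sigma_1,\dots,\sigma_D$, evaluate $g$ at $\bar x$ and at the points $\bar x+\rho_0\sigma_i$. This takes $m+1$ preliminary cycles. Let $B_0$ be the symmetric part of the matrix of difference quotients, and let $x_1=\bar x-B_0^{-1}g(\bar x)$. Label a $B_0$-orthonormal basis as $U_0,\dots,U_{-m},a_{-1},\dots,a_{-k}$. If $k\ge1$, put $a_0=a_{-k}$ and $t_j=a_j$ for $-k\le j\le0$. For all these directions put $y(s)=B_0s$.

The cycles $n=1,2,\dots$ then proceed as follows.

**Step 1.** The directions are chosen. Let $P_n$ be the $B_{n-1}$-orthogonal complement of $F_{n-1}$, and let $U_n$ be a $B_{n-1}$-orthonormal basis of $P_n$. If $k\ge1$, let $a_n$ be a $B_{n-1}$-unit vector that is $B_{n-1}$-orthogonal to the $D-1$ vectors

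$$U_n,\dots,U_{n-m},\ a_{n-1},\dots,a_{n-k+1}$$

Put $z_n=x_n+\delta_na_n$.

**Step 2.** The gradient is evaluated simultaneously at $z_n$ and at the $p-1$ points $z_n+\rho_nu$ with $u\in U_n$. Put

$$y(u)=\frac{g(z_n+\rho_nu)-g(z_n)}{\rho_n} \tag{5}$$

If $k\ge1$ and $n\ge2$, let $\Delta=z_{n-1}-z_n$ and $c_u=(u,B_{n-2}\Delta)$ for $u\in U_{n-1}$, and put

$$t_{n-1}=\frac{\Delta-\sum c_uu}{\delta_{n-1}},\qquad y(t_{n-1})=\frac{g(z_{n-1})-g(z_n)-\sum c_u\,y(u)}{\delta_{n-1}} \tag{6}$$

**Step 3.** The metric is renewed and a Newton-like step is taken. Number the members of $S_n$ as $s_1,\dots,s_D$ in order of nondecreasing tolerance. Define the self-adjoint operator $B_n$ and the next point by

$$(s_j,B_ns_i)=(s_j,y(s_i))\quad(i\le j),\qquad x_{n+1}=z_n-B_n^{-1}g(z_n) \tag{7}$$

The run is *abandoned* as soon as some $S_n$ is not a basis, some $B_n$ with $n\ge0$ is not positive definite, or $\|g(z_n)\|>\rho_n/\epsilon$.

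The gain over the secant order arises as follows. The operator $B_{n-1}-A$ is self-adjoint and, for regular pairs, especially small on $F_{n-1}$. The error of $x_n$ therefore lies almost entirely in $P_n$, which is known in advance and is the subspace measured next. The old Hessian information then acts only on the small part of the error outside $P_n$. The offset $\delta_na_n$ is slightly larger than that part, so the step between base points supplies one more controlled direction at no loss of order.

The complete algorithm begins with $\bar x$ equal to a given point $x^0$ and evaluates $g(x^0)$, stopping if it is zero. It then passes through *stages* with $\epsilon=\frac12,\frac14,\frac18,\dots$. Each stage has three parts.

(a) Let $Z=H$ if $H$ is finite dimensional. Otherwise let $Z$ be the span of the gradients computed so far. Fix the parameters of a run in dimension $\dim Z$.

(b) Except in the first stage, move $\bar x$ by steepest descent until $\|g(\bar x)\|\le\rho_0$. In each descent step the step size $\alpha$ is halved, starting from 1, until $J$ decreases by at least $\frac\alpha2\|g(\bar x)\|^2$.

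(c) Make a run on $\bar x+Z$, abandoning it also if a computed gradient is not in $Z$. If the run is abandoned, begin the next stage with the same $\bar x$.

The estimate reported after each cycle is the evaluated point with the smallest gradient norm.

## PROPERTIES OF THE $B_n$ OPERATORS

Equation (2) can be written $(1-1/\omega)(\omega^{m+1}-1)=1$, so its root greater than 1 is unique. It also gives $\omega_m^{m-1}(\omega_m-1)<1<\omega_m^m(\omega_m-1)$ for $m\ge2$. Together with $\tau_1<\sqrt3<\tau_0=2$, this shows that

$$\tau_m<\omega_m<\tau_{m-1}\qquad(m\ge1) \tag{8}$$

If $\omega=\tau_m$, then $\beta=1$. If $\omega=\omega_m$, substitution gives

$$\begin{aligned}&\omega\beta=2&&(m\le1)\\ &\omega\beta=\beta+\omega^{1-m},\qquad \beta=1+(\omega-1)\omega^{-m-1}&&(m\ge2)\end{aligned} \tag{9}$$

In every case $\beta\ge1$.

**Theorem 1:** For $n\ge0$,

$$\rho_{n+1}\le\epsilon\delta_n\le\epsilon\rho_n,\qquad \rho_n^2\le\epsilon^2\delta_{n+1},\qquad \rho_{n-m}\delta_n=\epsilon^2\rho_{n+1}$$

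Every $s\in S_n$ has $\theta(s)\le\rho_{n-m}\le\epsilon^3$. If $s\in S_n$ is not in $U_{n-m}$, then $\theta(s)\delta_n\le\epsilon^2\delta_{n+1}$.

**Proof:** The first and third relations follow from equation (4), since $\beta\ge1$ and $\rho_{n+1}/\delta_n=\epsilon^{\omega^n}$. The second amounts to $\omega\beta\le2$. This is clear unless $\omega=\omega_m$ with $m\ge2$, and in that case

$$\omega\beta\le\omega+(\omega-1)/\omega^2\le\tau_1+\tfrac14<2$$

For an exceptional pair, $\delta_j=\rho_j=\theta(t_j)$, and the remaining assertions follow from the third relation.

For a regular pair, secant directions occur only when $m\ge3$. Equation (9) then gives $2-\beta\ge1/\omega$, so that $\theta(t_j)\le\rho_{j-1}$. Thus, for any regular pair, each member of $S_n$ outside $U_{n-m}$ has tolerance at most $\rho_{n-m+1}$. Finally, $\rho_{n-m+1}\delta_n\le\epsilon^2\delta_{n+1}$, because equation (9) implies $\omega\beta\le\beta+\omega^{1-m}$. ∎

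From here through theorem 5, $J$ is admissible, $\|g(\bar x)\|\le\rho_0$, and $\epsilon$ is below a threshold depending only on $\mu,L,M,d,p$. The constants in $O(\cdot)$ depend only on these five quantities, and never on $n$ or $\epsilon$. By equation (3),

$$\|B_0-A\|=O(\rho_0),\qquad \|x_1-\tilde x\|=O(\rho_0^2) \tag{10}$$

Let $G_n$ be the list obtained from $S_n$ by replacing each $t_j$ with $a_j$. Gram matrices are taken in the inner product $\langle\cdot,\cdot\rangle$. *Condition* $C(n)$ is that the run has produced $x_n$ without being abandoned and that, for $1\le j\le n$:

(i) $\|B_{j-1}-A\|\le\epsilon$.

(ii) The Gram matrices of $S_{j-1}$ and $G_{j-1}$ lie between $\frac12I$ and $2I$.

(iii) $\|x_j-\tilde x\|\le\rho_j$ and $\operatorname{dist}(x_j-\tilde x,P_j)\le\epsilon\delta_j$.

Under this condition, steps 1 and 2 of cycle $n$ can be carried out.

**Theorem 2:** If $C(n)$ holds, then $\|z_j-\tilde x\|=O(\rho_j)$ for $1\le j\le n$, and

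$$\|y(s)-As\|=O(\theta(s))\quad(s\in S_n),\qquad \|t_j-a_j\|=O(\epsilon)\quad(j\le n-1)$$

**Proof:** By (i), the probe and offset directions have norm $O(1)$. By (iii), every point evaluated in cycle $j$ is then within $O(\rho_j)$ of $\tilde x$. Equations (3) and (5) give $y(u)-Au=O(\rho_j)$ for $u\in U_j$ with $j\ge1$. In the formula (6) for $t_j$, both $\Delta$ and $c_u$ are $O(\rho_j)$. Hence $y(t_j)-At_j=O(\rho_j^2/\delta_j)$. Directions with index $j\le0$ have tolerance at least $\rho_0$ and are covered by equation (10).

For $j\le0$, $t_j=a_j$. For $1\le j\le n-1$, let $\Pi$ be the $B_{j-1}$-orthogonal projection with kernel $P_j$. It has norm $O(1)$ and leaves $a_j$ fixed. Therefore

$$\delta_jt_j=\Pi(z_j-z_{j+1})=\delta_ja_j+\Pi(x_j-\tilde x)-\Pi(z_{j+1}-\tilde x)$$

The last two terms are $O(\epsilon\delta_j)$ by (iii) and theorem 1. ∎

The next theorem shows that errors of conjugacy do not accumulate.

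**Theorem 3:** If $C(n)$ holds, the Gram matrices of $G_n$ and $S_n$ are $I+O(\epsilon)$.

**Proof:** By theorem 2 it suffices to treat $G_n$. Its members satisfy $\langle s,s\rangle=1+O(\epsilon)$ by (i). For distinct directions with indices at most $n$, the start, step 1, and (i) give $\langle s,s'\rangle=O(\epsilon)$ in the following cases:

(A) $s\in U_i$ and $s'\in U_j$, with $|i-j|\le m$.

(B) $s=a_i$ and $s'=a_j$, with $0<|i-j|<k$.

(C) $s=a_i$ and $s'\in U_j$, with $i-m\le j\le i$.

(D) $s=a_i$ and $s'\in U_j$, with $i+2\le j\le i+k+1$.

For $j\ge1$, case (D) uses $t_i\in F_{j-1}$ and $t_i-a_i=O(\epsilon)$.

The only other pairs in $G_n$ consist of some $a_i$ and some $u\in U_{i+1}$, with $i\le n-1$. If $i<0$, both belong to the starting basis. If $i\ge0$, expand $u$ in the basis $G_i$ as $u=w+f$, where $w$ is a combination of $U_{i-m}$ and $f$ is a combination of the other members. By (ii), the coefficients of $w$ are $O(1)$ and those of $f$ are $O(\|f\|)$.

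Each of those other members has product $O(\epsilon)$ with $u$, by (A) and (D). It also has product $O(\epsilon)$ with $w$, by (A) and (C), since $k\le m$. Hence

$$\langle f,f\rangle=\langle f,u-w\rangle=O(\epsilon)\|f\|$$

and $\|f\|=O(\epsilon)$. Case (C) gives $\langle a_i,w\rangle=O(\epsilon)$, and so $\langle a_i,u\rangle=O(\epsilon)$. ∎

**Theorem 4:** If $C(n)$ holds, then $B_n$ is well defined and $\|(B_n-A)s\|=O(\theta(s))$ for every $s\in S_n$.

**Proof:** By theorem 3, $S_n$ is a basis, so equation (7) defines $B_n$. Let $W=B_n-A$. For $j\ge i$, theorem 2 gives

$$(s_j,Ws_i)=(s_j,\ y(s_i)-As_i)=O(\theta(s_i))$$

For $j<i$, symmetry gives $(s_j,Ws_i)=(s_i,Ws_j)=O(\theta(s_j))$, and $\theta(s_j)\le\theta(s_i)$. Thus $Ws_i$ has product $O(\theta(s_i))$ with every member of a uniformly well-conditioned basis. ∎

## CONVERGENCE RESULTS

The preceding properties lead first to a local result.

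**Theorem 5:** Let $J$ be admissible in dimension $d$. There is an $\epsilon_0>0$, depending only on $\mu,L,M,d,p$, such that a run with $\epsilon\le\epsilon_0$ and $\|g(\bar x)\|\le\rho_0$ is never abandoned and satisfies $\|x_n-\tilde x\|\le\rho_n$ for all $n\ge1$.

**Proof:** Condition $C(n)$ is proved by induction. For small $\epsilon$, $C(1)$ follows from equation (10), since $\rho_0\le\epsilon^3$ and $\rho_0^2\le\epsilon^2\delta_1$.

Assume $C(n)$ and put $W=B_n-A$. Theorems 1, 3, and 4 give $\|W\|=O(\rho_{n-m})=O(\epsilon^3)$ and

$$\|Wv\|=O(\rho_n)\|v\|\quad(v\in P_n),\qquad \delta_n\|Wf\|=O(\epsilon^2\delta_{n+1})\|f\|\quad(f\in F_n) \tag{11}$$

Also $\|g(z_n)\|=O(\rho_n)$. For small $\epsilon$ the run is therefore not abandoned in cycle $n$, and (i) and (ii) hold for $j=n+1$.

By (iii), $z_n-\tilde x=v+v'$, where $v\in P_n$, $\|v\|=O(\rho_n)$, and $\|v'\|=O(\delta_n)$. Let $w=x_{n+1}-\tilde x$. Equations (3), (7), and (11) give

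$$B_nw=B_n(z_n-\tilde x)-g(z_n)=Wv'+O(\rho_n^2) \tag{12}$$

Hence, by theorem 1,

$$\|w\|=O(\rho_{n-m}\delta_n+\rho_n^2)=O(\epsilon^2\rho_{n+1})$$

Next let $f$ be the $B_n$-orthogonal projection of $w$ on $F_n$, so that $w-f\in P_{n+1}$. Since $W$ is self-adjoint, equations (11) and (12) and theorem 1 give

$$(f,B_nf)=(f,B_nw)=(Wf,v')+O(\rho_n^2)\|f\|=O(\epsilon^2\delta_{n+1})\|f\|$$

Thus $\operatorname{dist}(w,P_{n+1})\le\|f\|=O(\epsilon^2\delta_{n+1})$.

For small $\epsilon$, the two estimates of $w$ give (iii) for $j=n+1$. None of the restrictions placed on $\epsilon$ depends on $n$. ∎

**Theorem 6:** Let $J$ be admissible on a real Hilbert space $H$, and let $p\ge1$ and $x^0\in H$ be arbitrary.

(a) The estimates of the CPVM algorithm converge to $\tilde x$.

(b) If $\dim H=d<\infty$, their order is at least $\omega_m$ when $(d,p)$ is regular and at least $\tau_m$ when $(d,p)$ is exceptional.

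(c) The same orders hold if $H$ is infinite dimensional and has a subspace $Z^*$ of dimension $d$ with $g(x^0+Z^*)\subset Z^*$.

**Proof:** Each steepest descent step has size at least $\min(1,1/(2L))$ and so lowers $J$ by a fixed multiple of $\|g(\bar x)\|^2$. Since $J$ is bounded below, each descent phase ends.

If there are infinitely many stages, then $\|g(\bar x)\|\to0$. Otherwise the last run is never abandoned, and $\|g(z_n)\|\le\rho_n/\epsilon$ for all $n$. In either case equation (3) proves (a).

In case (c), induction shows that all evaluated points lie in $x^0+Z^*$ and that $Z\subset Z^*$. Suppose, in case (b) or (c), that there are infinitely many stages. The subspaces $Z$ are nested and of bounded dimension, so they are eventually constant. From then on no computed gradient leaves $Z$. The restriction of $J$ to $\bar x+Z$ is admissible with the same constants, and $\epsilon\to0$. By theorem 5 some run is never abandoned, which is a contradiction.

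There is therefore a last run. After its $n$th cycle the estimate has error at most $\rho_n/(\mu\epsilon)$, so the estimates have order at least the $\omega$ of that run. This proves (b). In case (c) the run has dimension at most $d$. By equation (8) and the definition of a regular pair, lowering the dimension cannot lower $\omega$. ∎

The proof of (a) does not use the Lipschitz condition on $J''$. Part (c) applies, for instance, if for some constant $c$ all the operators $J''(x)-cI$ have their ranges in one finite-dimensional subspace, which need not be known. For a quadratic in finite dimension, $B_0=A$. The point $x_1$ of the first run is then the minimizer, so finite termination is retained.

The next theorem limits the order of every method.

**Theorem 7:** Let $d,p\ge1$ and $m=\lfloor d/p\rfloor$. There is a probability distribution on the admissible functions on $\mathbb R^d$ with $\mu=\frac12$, $L=\frac32$, and $M=1$ that has the following property. For every method there is, with probability one, a finite $C$ such that the error after $i$ cycles is at least $\exp(-C\omega_m^{\,i})$ for all $i$.

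**Proof:** In this proof $\omega=\omega_m$, $\beta=\omega-\omega^{-m}$, and the constants in $O(\cdot)$ depend only on $d$ and $p$. Put

$$r_n=\exp(n-\omega^n),\qquad \gamma_n=\exp(n-\beta\omega^n)\le r_n$$

By equation (9) and the definition of $\beta$,

$$\begin{aligned}r_{n-m}\gamma_n&=e^{n-m-1}r_{n+1}\\ r_{n-m+1}\gamma_n&=e^{n-m}\gamma_{n+1}&&(m\ge2)\\ r_n^2&=e^{n-1}\gamma_{n+1}&&(m=1)\end{aligned} \tag{13}$$

*The distribution.* Fix a smooth function $\psi$ on $\mathbb R^d$ that equals 1 for $\|\xi\|\le\frac14$ and 0 for $\|\xi\|\ge\frac12$. Give the polynomials of degree at most 2 the Euclidean norm of their coefficients. Let $\Gamma_j$ be the cubic grid of spacing $r_j/(8\sqrt d)$. Take independent polynomials $Q_{j,c}$, each uniformly distributed in the unit ball, and put

$$J(x)=\tfrac12\|x\|^2+\sum_{j\ge j_0}\ \sum_{c\in\Gamma_j}j^{-2}r_j^3\,(\psi Q_{j,c})\!\left(\frac{x-c}{r_j}\right)$$

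The inner sum is called level $j$. At any point only $O(1)$ of its terms are nonzero. Its derivatives of order $l=0,1,2,3$ are therefore $O(j^{-2}r_j^{3-l})$. Take $j_0$ so large that, for all choices of the polynomials and all $j\ge j_0$:

- $r_{j+1}\le r_j\le1$ and $\gamma_{j+1}\le\gamma_j/10$.
- $J$ and its truncations are admissible with the stated constants.
- The minimizer of the truncation to the levels below $j$ is within $r_j/8$ of $\tilde x$.

The last requirement can be met because the omitted levels have gradient $O(r_j^2/j_0)$.

Let $c_j$ be a point of $\Gamma_j$ nearest to the minimizer of that truncation, with ties settled by a fixed rule. Then $c_j$ depends only on the levels below $j$, and

$$\|\tilde x-c_j\|<r_j/4 \tag{14}$$

*Clear cycles.* Fix $N\ge j_0+m$ and label the cycles $N+1,N+2,\dots$. Let $Y_n$ consist of the points of cycle $n$ and the estimate named with them. The cycles $n-m+1,\dots,n$ contain at most $mp\le d$ evaluated points. For $n\ge N$, a Borel rule can therefore choose an affine function $\ell_n$ with unit gradient that vanishes at all of them.

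Call cycle $n$ *clear* if $\operatorname{dist}(\tilde x,Y_n)\ge r_n$ and, when $m\ge1$, also $|\ell_n(\tilde x)|\ge\gamma_n$. Let $E_n$ be the event that all cycles up to $n$ are clear. It will be shown that, uniformly in $N$ and $n\ge N$,

$$\Pr(E_n\setminus E_{n+1})=O(n^2e^{-n}) \tag{15}$$

If cycle $n+1$ is not clear, one of at most $p+2$ inequalities $|\ell(\tilde x)|<\zeta$ holds. They are of two kinds, and a level $j$ and a function $\ell^*$ are assigned to each kind:

(a) $\ell=\ell_n-\ell_n(x')$ for some $x'\in Y_{n+1}$, with $\zeta=r_{n+1}$, $j=n-m$, and $\ell^*=\ell_n$.

(b) If $m\ge1$, $\ell=\ell_{n+1}$, with $\zeta=\gamma_{n+1}$, $j=n-m+1$, and $\ell^*=\ell_{n+1}$.

In both kinds, $\ell$ and $\ell^*$ have the same unit gradient $\nu$. They are determined by the seed and the results of the cycles up to $n$. Fix one of the inequalities.

*Conditioning.* Condition on the seed and on all the polynomials except $Q=Q_{j,c_j}$. Since $c_j$ depends only on lower levels, $Q$ is still uniform in the unit ball. Its density is at most $O(1)$ times the standard Gaussian density. It is therefore enough to take $Q$ Gaussian and to bound the probability of the event $E$ that $\|Q\|\le1$, that $E_n$ occurs, and that the chosen inequality holds. (The method is extended by any Borel rule to data on which it is undefined.)

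Each number returned to the method is an affine function of $Q$, selected on the basis of earlier results. Condition also on the results of the cycles up to $n$. By successive conditioning of a Gaussian vector on linear functionals, the component of $Q$ in the subspace of polynomials that leave these results unchanged is standard Gaussian on that subspace. The orthogonal component is determined.

*An undetected polynomial.* Let $K$ be the open ball of radius $r_j/2$ about $c_j$. If $K$ contains a point evaluated in a cycle with label at most $j$, then by equation (14) that cycle is not clear and $E$ is impossible. Otherwise, all points of $K$ evaluated so far belong to the cycles $j+1,\dots,n$. Both $\ell_n$ and $\ell^*$ vanish at these points. With $x=c_j+r_j\xi$, define

$$R(\xi)=\begin{cases}(\nu,\xi)&\text{if no point of }K\text{ has been evaluated}\\ r_j^{-2}\,\ell_n(x)\,\ell^*(x)&\text{otherwise}\end{cases}$$

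In the second case $|\ell_n(c_j)|$ and $|\ell^*(c_j)|$ are at most $r_j/2$. In both cases, then, $R\ne0$ and $\|R\|=O(1)$.

Adding $\alpha R$ to $Q$ adds $\alpha h$ to $J$, where $h(x)=j^{-2}r_j^3\psi(\xi)R(\xi)$. Both $h$ and its gradient vanish at every point evaluated up to cycle $n$, so $R$ leaves the results unchanged. Write $Q=Q'+\alpha R$ with $Q'$ orthogonal to $R$, and condition on $Q'$. Then $\alpha$ is normal, with density at most $\|R\|=O(1)$.

*Motion of the minimizer.* On the event $E$,

$$\nabla h(\tilde x)=\lambda(\nu+w),\qquad \|w\|\le\tfrac1{10},\qquad |\lambda|\ge j^{-2}e^{n-m-1}\zeta \tag{16}$$

To verify this, note that the factor $\psi$ equals 1 near $\tilde x$, by equation (14). For the first form of $R$, $\nabla h(\tilde x)=j^{-2}r_j^2\nu$, and equation (16) follows from equation (13) and $r_j\ge\gamma_n$. For the second form,

$$\nabla h(\tilde x)=j^{-2}r_j\left[\ell_n(\tilde x)\,\nu+\ell^*(\tilde x)\nabla\ell_n\right]$$

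This form occurs only if $n>N$ and $j<n$. Hence $m\ge1$ and $|\ell_n(\tilde x)|\ge\gamma_n$, and in kind (b) also $m\ge2$. In kind (a) the bracket equals $2\ell_n(\tilde x)\nu$. In kind (b), $|\ell^*(\tilde x)|<\gamma_{n+1}\le|\ell_n(\tilde x)|/10$. Equation (16) again follows from equation (13).

Suppose that $E$ occurs for two values $\alpha$ and $\alpha'$, with minimizers $\tilde x$ and $\tilde x'$. Let $\bar A$ be the mean Hessian of the second function on the segment joining them. Then

$$\bar A(\tilde x-\tilde x')=(\alpha'-\alpha)\nabla h(\tilde x),\qquad \tfrac23I\le\bar A^{-1}\le2I$$

Therefore

$$2\zeta>|(\nu,\tilde x-\tilde x')|\ge\left(\tfrac23-\tfrac15\right)|\lambda|\,|\alpha-\alpha'|$$

The values of $\alpha$ for which $E$ occurs thus lie in an interval of length at most $5j^2e^{m+1-n}$. The bound on the density of $\alpha$ and a sum over the inequalities now prove equation (15).

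*Conclusion.* By equation (15), the probability that some cycle is not clear tends to zero as $N\to\infty$. Neither the distribution of $J$ nor the behavior of the method depends on $N$. With probability one there is therefore an $N$ for which every cycle is clear. The error after $i$ cycles is then at least $r_{N+i+1}\ge\exp(-\omega^{N+1}\omega^i)$. ∎

**Corollary (optimal order):** For a regular pair $(d,p)$, the greatest order that a method can have on all admissible functions on $\mathbb R^d$ is exactly $\omega_m$. On each such function the CPVM algorithm reaches accuracy $\eta$ within

$$\frac{\log\log(1/\eta)}{\log\omega_m}+O(1)$$

cycles as $\eta\to0$. For every method there is an admissible function on which, with probability one, this number is needed apart from an additive constant. The constants may depend on the function, the initial point, and the seed, but not on $\eta$.

**Proof:** Combine theorem 6(b) with theorem 7, using Fubini's theorem to fix the function. ∎

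Theorem 7 remains true if some of the $p$ evaluations are replaced by products $J''(z)u$ at points $z$ evaluated in the same cycle. The point $z+u$ is then counted among those at which $\ell_n$ must vanish. This gives $h''(z)u=0$, and the rest of the proof is unchanged.

## EXAMPLE PROBLEMS AND RESULTS

The examples in this section are consequences of the theorems. No numerical experiments are reported.

The simplest case in which the secant order is passed is $d=p=2$. Here $m=1$ and $k=0$, and each cycle evaluates two points on a line conjugate to the preceding line. Apart from constant factors, the bounds obey

$$\rho_{n+1}=\rho_{n-1}\delta_n,\qquad \delta_n=\rho_{n-1}^2$$

where $\delta_n$ bounds the distance of the minimizer from the $n$th line. The error bound is therefore cubed every two cycles. The secant argument uses $\rho_n$ in place of $\delta_n$ and gives only the golden ratio.

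Table 1 compares the two orders. Its last column lists the degrees of parallelism for which each order is proved optimal in 100 variables. For that dimension, every $p$ from 51 through 100 has the same optimal order.

TABLE 1.- SECANT ORDER AND OPTIMAL ORDER FOR REGULAR PAIRS

| $m$ | Secant order $\tau_m$ | Optimal order $\omega_m$ | Regular $p$ for $d=100$ |
|---|---|---|---|
| 0 | 2 | 2 | 101 or more |
| 1 | 1.618 | 1.732 | 51 to 100 |
| 2 | 1.466 | 1.559 | 35 to 50 |
| 3 | 1.380 | 1.438 | 26 to 33 |
| 4 | 1.325 | 1.365 | 21 to 25 |
| 5 | 1.285 | 1.315 | 18 to 20 |

## CONCLUDING REMARKS

For strongly convex functionals with bounded, Lipschitz continuous Hessian, a parallel variable metric algorithm has been shown to converge in any real Hilbert space without a hypothesis on its metrics. In dimension $d$, with $p$ evaluations per cycle, it attains the order $\omega_{\lfloor d/p\rfloor}$ when $d\le2p-2$ or when $d$ is congruent to neither $-1$ nor $-2$ modulo $p$. No deterministic or randomized method has a higher order on this class.

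For the exceptional pairs, which include the serial case, only the bounds $\tau_m$ and $\omega_m$ on the optimal order have been proved. The results are asymptotic and assume exact arithmetic. The length of the initial phase and the effect of rounding errors have not been estimated.

## REFERENCES

1. Straeter, Terry A.: A Parallel Variable Metric Optimization Algorithm. NASA TN D-7329, 1973.

2. Van Laarhoven, P. J. M.: Parallel Variable Metric Algorithms for Unconstrained Optimization. Math. Programming, vol. 33, 1985, pp. 68-81.

3. Byrd, R. H.; Schnabel, R. B.; and Shultz, G. A.: Using Parallel Function Evaluations To Improve Hessian Approximation for Unconstrained Optimization. Ann. Oper. Res., vol. 14, 1988, pp. 167-193.

4. Byrd, R. H.; Schnabel, R. B.; and Shultz, G. A.: Parallel Quasi-Newton Methods for Unconstrained Optimization. Math. Programming, vol. 42, 1988, pp. 273-306.

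5. Gao, Wenbo; and Goldfarb, Donald: Block BFGS Methods. arXiv:1609.00318.

6. Liu, Chengchang; Chen, Cheng; and Luo, Luo: Symmetric Rank-$k$ Methods. arXiv:2303.16188.

7. Ortega, J. M.; and Rheinboldt, W. C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, 1970.

8. Polak, E.: A Modified Secant Method for Unconstrained Minimization. Rep. No. UCB/ERL M373, Univ. of California, Berkeley, 1973.

9. Kumada, Junichi; Marumo, Naoki; and Takeda, Akiko: Optimal Curvature Pairs for BFGS: Global Superlinear and Doubly Exponential Convergence. arXiv:2612.45875.

10. Schnabel, R. B.: Quasi-Newton Methods Using Multiple Secant Equations. Rep. CU-CS-247-83, Univ. of Colorado, 1983.

11. Brent, R.; Winograd, S.; and Wolfe, P.: Optimal Iterative Processes for Root-Finding. Numer. Math., vol. 20, 1973, pp. 327-341.

12. Nemirovsky, A. S.; and Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
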